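# A Short Proof of Chrisman's Projection Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman's projection rule predicts the outcome of an action when the prestate and the action are modeled by belief functions on finite frames. Its correctness means that, for each event, the rule returns exactly the least probability that the models allow. The original proof rests on an existence lemma for allocations of probability mass, and the standard alternative passes through the Choquet integral. A self-contained proof is given that needs neither. The lower bound is one short induction, and attainment is one construction used twice. The induction is a stripped-down form of the classical level-set argument, so the gain over the Choquet route is in apparatus rather than in idea. It also shows that repeated projection gives valid lower bounds, even when a projection produces negative masses.

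## 1 Introduction

A planner with abstract action models knows only constraints on the distribution of outcomes. To look ahead, it must turn constraints on the present state into constraints on the next. [Chrisman, 1992] gives a closed-form rule for doing this with belief functions on finite frames, and justifies it with two theorems. The first says that every Bayesian model consistent with the constraints respects the projected bounds. The second says that each bound is attained by some such model.

Nearly all the work lies behind the first theorem. Its proof starts by decomposing a consistent distribution into shares of the individual masses, and the existence of that decomposition occupies an appendix. Yet the theorem only compares two sums, and they can be compared directly.

This paper proves both theorems in full from the definitions. Section 2 shows on an example why the decomposition is unnecessary and relates the argument to earlier work. Section 3 fixes the model, and Section 4 contains the entire proof. The next two sections are supplements. Section 5 shows that, when all sets of one or two prestates have positive mass, none of the nontrivial prestate constraints used in the proof can be dropped. Section 6 extends the lower bound to sequences of actions.

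## 2 Allocation Problems

A robot is about to attempt a delivery. It succeeds with probability at least .2, .5 or .9 according to whether its battery is low, medium or high. Its belief about the battery puts mass .3 on {high}, mass .4 on {medium, high}, and mass .3 on all three states. The projection rule charges each mass with the worst case in its set, and promises success with probability at least

$$(.3)(.9)+(.4)(.5)+(.3)(.2)=.53 .$$

One way to justify the promise is to show that every consistent distribution arises by splitting each mass among the members of its set. This is Lemma 1 of [Chrisman, 1992]. In general it is a transportation problem, because the sets overlap and compete for the same probability. Chrisman solves it by repeated mass transfers, and [Chateauneuf and Jaffray, 1989] obtain it from Gale's theorem on flows. The same representation is what places belief functions within the affine-tree framework of [Ha and Haddawy, 1996].

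There is a cheaper justification. The robot is guaranteed .2 in every state. It is guaranteed a further .3 on {medium, high}, which has probability at least .7, and a further .4 on {high}, which has probability at least .3. The total is again .53, and no mass has been split.

This way of counting is classical. It underlies the integral of [Choquet, 1954], the lower expectations of [Dempster, 1967], and the chain decomposition of a nonnegative vector in [Lovász, 1983]. It also gives the shortest route to Chrisman's theorems that I know from the literature:

1. Sort the values of the integrand and form its Choquet integral.
2. Identify the integral with a mass-weighted sum of minima ([Chateauneuf and Jaffray, 1989], [Gilboa and Schmeidler, 1994]).
3. Compare the integral with the expectation under a consistent distribution.
4. Exhibit a greedy distribution that attains it ([Dempster, 1967], [Shapley, 1971]).

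The resulting formula is a standard tool for imprecise Markov chains [de Cooman et al., 2009].

The proof below replaces the first three steps by the removal of a single layer. The integral is never formed, so it need not be identified with either side. The inequality obtained (Lemma 1) is known, and I claim no new principle for it. The saving over Chrisman's proof is substantial. The saving over the Choquet route is modest, since unrolling the induction recovers the same layers.

## 3 Modeling Action

Let $\Omega_{pre}$ and $\Omega_{post}$ be finite nonempty frames. A *mass assignment* $m$ on a frame gives nonnegative weights, with total 1, to its nonempty subsets. Sums of masses always range over nonempty sets. The associated belief function is

$$Bel(S)=\sum_{B\subseteq S} m(B). \tag{1}$$

For a probability distribution $P$, write $P(S)=\sum_{b\in S}P(b)$. We call $P$ *consistent* with $Bel$ if $Bel(S)\le P(S)$ for every subset $S$. These two definitions also make sense for masses of either sign. Such masses are allowed only where this is stated.

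The prestate belief is a mass assignment $m$ on $\Omega_{pre}$, with belief function $Bel_{pre}$. An *action model* gives, for each $b\in\Omega_{pre}$, a mass assignment $m(\cdot|b)$ on $\Omega_{post}$, with belief function $Bel(\cdot|b)$.

A *consistent pair* is a distribution $P_{pre}$ consistent with $Bel_{pre}$, together with a distribution $P(\cdot|b)$ consistent with $Bel(\cdot|b)$ for each $b$. Its Bayesian projection is

$$P_{post}(A)=\sum_{b\in\Omega_{pre}}P_{pre}(b)\,P(A|b). \tag{2}$$

## 4 Projection

Chrisman's rule, Equation (7) of his paper, assigns to each $A\subseteq\Omega_{post}$ the value

$$Bel(A|Bel_{pre})=\sum_{B\subseteq\Omega_{pre}} m(B)\,\min_{b\in B}Bel(A|b). \tag{3}$$

The comparison between (2) and (3) comes from one inequality.

**Lemma 1** *Let $m$ be masses of either sign on a finite frame $\Omega$, and let $P$ be consistent with the function $Bel$ given by (1). Then for every $h:\Omega\to[0,\infty)$,*

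$$\sum_{B\subseteq\Omega} m(B)\min_{b\in B}h(b)\;\le\;\sum_{b\in\Omega}P(b)\,h(b). \tag{4}$$

**Proof:** Induct on the size of $S=\{b:h(b)>0\}$. If $S$ is empty, both sides are zero. Otherwise let $\varepsilon$ be the least value of $h$ on $S$, and lower $h$ by $\varepsilon$ on $S$. The new function is nonnegative and is positive at fewer points, so it satisfies (4).

Now put the $\varepsilon$ back. The right side rises by $\varepsilon P(S)$. The minimum over $B$ rises by $\varepsilon$ if $B\subseteq S$, and otherwise remains zero. So the left side rises by $\varepsilon Bel(S)\le\varepsilon P(S)$, and (4) is preserved. □

**Theorem 1** *For every consistent pair and every $A\subseteq\Omega_{post}$,*

$$Bel(A|Bel_{pre})\le P_{post}(A).$$

**Proof:** Lemma 1 with $h(b)=Bel(A|b)$, followed by the consistency of each $P(\cdot|b)$, gives

$$Bel(A|Bel_{pre})\le\sum_b P_{pre}(b)\,Bel(A|b)\le\sum_b P_{pre}(b)\,P(A|b)=P_{post}(A). \qquad \square$$

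It remains to see that the bound is reached. Here the familiar device of sending each mass to a worst element suffices. It goes back to [Dempster, 1967] and is also Chrisman's. No ordering of the frame is needed, and the same device supplies both members of the pair.

**Theorem 2** *For every $A\subseteq\Omega_{post}$ there is a consistent pair with*

$$P_{post}(A)=Bel(A|Bel_{pre}).$$

**Proof:** Given any mass assignment and any real function $h$ on its frame, move the mass of each set $B$ to a point of $B$ where $h$ is least. The result is a probability distribution. It is consistent, because the mass of every $B\subseteq S$ lands in $S$. It turns (4) into an equality, because the mass of $B$ lands where $h$ equals its minimum over $B$.

Do this for each $m(\cdot|b)$, with $h$ the indicator of $A$. The minimum of $h$ over a set is 1 if the set lies in $A$ and 0 otherwise, so $P(A|b)=Bel(A|b)$. Then do it for the prestate masses, with $h(b)=Bel(A|b)$. Both inequalities in the proof of Theorem 1 are now equalities. □

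These are Theorems 1 and 2 of [Chrisman, 1992]. That paper groups prestates into contexts that share one conditional belief function, which is a special case of the model above. If ties are broken in a fixed way, the distributions $P(\cdot|b)$ just constructed are also the same throughout each context.

## 5 Levels of Constraint

A prestate belief on $n$ states imposes $2^n-2$ constraints, apart from the trivial ones for the empty set and the whole frame. An allocation exists only if all of them hold. For a fixed event $A$, the induction consults only the level sets

$$S_t=\{b: Bel(A|b)>t\},$$

and at most $n-1$ of these are nontrivial. The next proposition shows that, in general, no proof can make do with fewer. Its proof is in the Appendix and plays no part in Section 4.

**Proposition 1** *Suppose $m(B)>0$ for every $B\subseteq\Omega_{pre}$ with one or two elements. Fix $A$ and a level set $S=S_t$ other than $\emptyset$ and $\Omega_{pre}$. Then there are a distribution $P_{pre}$ with $Bel_{pre}(T)\le P_{pre}(T)$ for every $T\ne S$, and consistent distributions $P(\cdot|b)$, such that*

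$$P_{post}(A)<Bel(A|Bel_{pre}).$$

## 6 Consecutive Actions

A planner will want to feed the output of (3) back in as the next prestate. This requires its masses. Any set function $L$ with $L(\emptyset)=0$ has unique masses satisfying (1), given by Möbius inversion (see [Shafer, 1976]):

$$m(B)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}L(C).$$

Chrisman refers to the output of (3) as a belief function, but its masses can be negative. Suppose the robot is in one of three rooms, with all prestate mass on the whole frame. It moves to one of the other two rooms, each with probability $1/2$. The rule gives 0 to each single room, $1/2$ to each pair of rooms, and 1 to the whole frame. Each pair therefore has mass $1/2$, and the whole frame has mass $-1/2$.

Theorems 1 and 2 are unaffected, since they concern only the values in (3). The allocation proof, however, cannot be applied to a second move, because a negative mass cannot be split into nonnegative shares. Lemma 1, like the Choquet argument, has no such restriction.

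**Corollary 1** *Consider a sequence of $k$ action models on finite frames, each poststate frame being the next prestate frame. Let $L_0=Bel_{pre}$, and obtain $L_i$ from (3) using the $i$-th action model and the possibly negative masses of $L_{i-1}$. Let $P_0$ be consistent with $L_0$, and obtain $P_i$ from $P_{i-1}$ by (2), using any conditional distributions consistent with the $i$-th action model. Then $L_k(A)\le P_k(A)$ for every event $A$.*

**Proof:** Each $L_i$ vanishes on $\emptyset$, so its masses are defined. The proof of Theorem 1 does not use the signs of the prestate masses. Hence if $P_{i-1}$ is consistent with $L_{i-1}$, then $P_i$ is consistent with $L_i$. □

In the example, a second move leaves the robot in any given room with probability at least $1/4$. The corollary asserts only that the bounds are valid. Attainment is not claimed beyond one action.

## 7 Conclusion

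On finite frames, the correctness of belief function projection comes down to two observations. Raising a nonnegative function by a constant on a set outside which it vanishes raises the rule's value by no more than it raises a consistent expectation. Moving each mass to a worst element makes the two equal. Allocations remain the right tool for describing the whole set of consistent distributions, but they are not needed to show that the projected bounds are valid.

## Appendix: Proof of Proposition 1

**Proof:** Write $h(b)=Bel(A|b)$. As in the proof of Theorem 2, choose consistent distributions with $P(A|b)=h(b)$. Divide each prestate mass $m(B)$ equally among the points of $B$ where $h$ is least, and call the resulting distribution $Q$. Then $Q$ is consistent, and

$$\sum_b Q(b)\,h(b)=Bel(A|Bel_{pre}).$$

Call $T$ *tight* if $Q(T)=Bel_{pre}(T)$. The difference $Q(T)-Bel_{pre}(T)$ is the mass that $T$ receives from sets not contained in it. If $u\in T$, $v\notin T$ and $h(u)\le h(v)$, then $T$ receives positive mass from $\{u,v\}$. So a tight set $T$ has $h(u)>h(v)$ for all $u\in T$ and $v\notin T$.

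Choose $x\in S$ with $h(x)$ least and $y\notin S$ with $h(y)$ greatest, so that $h(x)>t\ge h(y)$. Let $T$ be a tight set containing $x$ but not $y$. Every $v\notin T$ has $h(v)<h(x)$, and so lies outside $S$. Every $u\in T$ has $h(u)>h(y)$, and so lies in $S$. Thus $T=S$.

Obtain $P_{pre}$ from $Q$ by moving probability $\delta>0$ from $x$ to $y$. This is possible for small $\delta$, since $Q(x)\ge m(\{x\})>0$. Only sets containing $x$ but not $y$ lose probability, and none of them other than $S$ is tight. For small enough $\delta$, every constraint other than the one for $S$ therefore still holds, while

$$P_{post}(A)=Bel(A|Bel_{pre})-\delta\,\bigl(h(x)-h(y)\bigr)<Bel(A|Bel_{pre}). \qquad \square$$
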